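\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\dv}{div}

\title{Discrete Laplace operators from Quadratically Regularised Optimal Transport: \\ convergence by one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of \citet{MZ} on the pointwise $L^2$-limit of the graph Laplacian attached to the first order solution of quadratically regularised optimal transport. We give a short, self-contained proof under the same hypotheses. One application of the divergence theorem writes the expectation of the operator exactly as a local average of a fixed continuous function, so that there is no remainder to estimate. The proof also corrects the constant in the limit, which is $1/(d+4)$ rather than $1/2$ on a manifold of dimension $d$. An explicit computation on the sphere confirms the correction.
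\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Regularised optimal transport, graph Laplacian, manifold learning, Hadamard's lemma.}

\section{Introduction and main results}

\subsection{Quadratically regularised transport between sample points}

Let $\MC\subset\reals^p$ be a smooth compact embedded submanifold of dimension $d\ge1$, without boundary and equipped with the induced metric. Fix a point $X_0=x_0\in\MC$ and let $X,X_1,\ldots,X_N$ be independent and uniformly distributed on $\MC$. Given the costs $c_{i,j}=\lVert X_i-X_j\rVert^2$ and $\eps>0$, quadratically regularised optimal transport (QOT) minimises
\[
\langle c,\pi\rangle+\frac{\eps}{2}\lVert\pi\rVert_2^2
\]
over the nonnegative matrices $\pi$ whose rows and columns all sum to $1/(N+1)$. The minimiser has the form $\pi^\star_{i,j}=\eps^{-1}(u^\star_i+u^\star_j-c_{i,j})_+$ for a dual potential $u^\star$ \citep{LMM}.

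\subsection{The discrete operator}

\citet{MZS} used this sparse plan to weight a graph and asked whether its Laplacian approximates the Laplace--Beltrami operator $\Delta$. To study the question, \citet[Section~3.1]{MZ} replace $u_i^\star+u_j^\star$ by the constant
\begin{equation}
\label{eq:K}
K_{\eps,N}:=C_d\,\eps^{\frac{2}{d+2}}N^{-\frac{4}{d+2}},
\qquad
C_d:=\left(\frac{\vol(\MC)}{\lvert S^{d-1}\rvert}\,\frac{d(d+2)}{2}\right)^{\frac{2}{d+2}},
\end{equation}
which is calibrated to meet the marginal constraints to first order. The resulting weights and operator are
\begin{equation}
\label{eq:W}
W^\eps_{0,j}:=\frac{N+1}{\eps}\,(K_{\eps,N}-c_{0,j})_+,
\qquad
\Delta^{OT}g(X_0):=\sum_{j=0}^N W^\eps_{0,j}\big(g(X_0)-g(X_j)\big).
\end{equation}
Their Theorem~1 gives the $L^2$-limit of $-2K_{\eps,N}^{-1}\Delta^{OT}g(X_0)$ for $g\in C^2(\reals^p)$, when $K_{\eps,N}\to0$ and $N/\eps\to0$. Like that theorem, this note concerns the approximate weights and makes no claim about the exact plan $\pi^\star$.

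\subsection{Contributions and outline}

We give a simpler proof of this theorem. The idea is to write the increment of $g$ as
\[
g(y)-g(x_0)=\langle Z(y),\,y-x_0\rangle
\]
with a vector field $Z$ that is \emph{tangent} to $\MC$. For the kernel $k(y)=(K_{\eps,N}-\lVert y-x_0\rVert^2)_+$, the divergence theorem then gives the exact identity
\[
4\,\expec\big[k(X)\,(g(X)-g(x_0))\big]=\expec\big[k(X)^2\dv Z(X)\big].
\]
The function $\dv Z$ is continuous and equals $\frac12\Delta g(x_0)$ at $x_0$, which identifies the limit. The argument needs no expansion of the volume form, no comparison of Euclidean and geodesic distances and no moment tensors.

The limit printed in \citet{MZ} equals $\frac12\Delta g(x_0)$. For the weights \eqref{eq:W} the correct value is $\frac{1}{d+4}\Delta g(x_0)$, and this is what we prove. The hypotheses and the mode of convergence are unchanged.

Section~\ref{sec:limit} contains the whole proof. Section~\ref{sec:norm} covers the other ways of normalising the weights, and Section~\ref{sec:earlier} compares the argument with earlier ones. Section~\ref{sec:sphere} checks the constant on the sphere.

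\subsection{Geometric setting and notation}

After a rigid motion, $x_0=0$ and $T_0\MC$ is spanned by $e_1,\ldots,e_d$. Let $P_y$ be the orthogonal projection of $\reals^p$ onto $T_y\MC$. The symbols $\nabla$ and $\dv$ refer to $\MC$. Let $\mathbb{I}$ be the second fundamental form at $0$, and let $\mathfrak{N}(x_0)$ be the average of $\mathbb{I}(\theta,\theta)$ over unit tangent vectors $\theta$, so that $\sum_{i\le d}\mathbb{I}(e_i,e_i)=d\,\mathfrak{N}(x_0)$.

Let $\gamma_i$ be the geodesic with $\gamma_i(0)=0$ and $\gamma_i'(0)=e_i$. Its acceleration $\gamma_i''(0)=\mathbb{I}(e_i,e_i)$ is normal to $\MC$. For a $C^1$ tangent field $Z$ and a $C^2$ function $g$,
\begin{equation}
\label{eq:defs}
\dv Z(0)=\sum_{i=1}^d\big\langle (Z\circ\gamma_i)'(0),e_i\big\rangle,
\qquad
\Delta g(0)=\sum_{i=1}^d (g\circ\gamma_i)''(0).
\end{equation}
If $L_0$ and $Q_0$ are the differential and the Hessian at $x_0$ of $g:\reals^p\to\reals$, the chain rule turns the second formula into
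\begin{equation}
\label{eq:ambient}
\Delta g(x_0)=d\,L_0\,\mathfrak{N}(x_0)+\tr\left[Q_0\begin{pmatrix} I_{d\times d}&0\\0&0\end{pmatrix}\right].
\end{equation}
The limit in \citet[Theorem~1]{MZ} is written as one half of this right-hand side.

\section{Graph Laplacians based on QOT}

\subsection{The limiting operator}
\label{sec:limit}

We work in a single chart. Define $z:\MC\to\reals^d$ by
\[
z_i(y):=\langle P_ye_i,\,y\rangle=\langle e_i,\,P_y y\rangle,\qquad i=1,\ldots,d.
\]
Then $\lVert z(y)\rVert\le\lVert y\rVert$ and, by the product rule, the differential of $z$ at $0$ is the identity of $T_0\MC=\reals^d$. Hence $z$ maps an open neighbourhood $U$ of $0$ in $\MC$ diffeomorphically onto a ball centred at $0$. Denote its inverse by $\psi$.

We abbreviate $K=K_{\eps,N}$ and $k(y)=(K-\lVert y\rVert^2)_+$. For $K$ small, the support of $k$ in $\MC$ is a compact subset of $U$, and products with $k$ are extended by zero outside $U$. Two lemmas prepare the theorem.

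\begin{lem}
\label{lem:field}
For $g\in C^2(\reals^p)$, there is a $C^1$ tangent vector field $Z$ on $U$ such that
\[
g(y)-g(0)=\langle Z(y),y\rangle\quad\text{for all } y\in U,
\qquad\text{and}\qquad
2\dv Z(0)=\Delta g(0).
\]
\end{lem}

\begin{proof}
Set
\[
a_i(y):=\int_0^1\partial_i(g\circ\psi)\big(tz(y)\big)\,\diff t,
\qquad
Z(y):=\sum_{i=1}^d a_i(y)\,P_ye_i .
\]
The field $Z$ is tangent, and it is $C^1$ because $g\circ\psi$ is $C^2$. The fundamental theorem of calculus gives $g(y)-g(0)=\sum_i a_i(y)z_i(y)=\langle Z(y),y\rangle$.

Now take $y=\gamma_i(t)=te_i+\frac{t^2}{2}\gamma_i''(0)+o(t^2)$ in this identity. Since $Z(0)$ is tangent and $\gamma_i''(0)$ is normal,
\[
g(\gamma_i(t))-g(0)=t\,\langle Z(0),e_i\rangle+t^2\big\langle (Z\circ\gamma_i)'(0),e_i\big\rangle+o(t^2).
\]
Thus $(g\circ\gamma_i)''(0)=2\langle (Z\circ\gamma_i)'(0),e_i\rangle$. Sum over $i$ and use \eqref{eq:defs}.
\end{proof}

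\begin{lem}
\label{lem:mass}
If $\varphi$ is continuous on $U$ and $K\to0$, then
\[
\frac{N^2}{\eps}\,\expec\big[k(X)\varphi(X)\big]\to\varphi(0),
\qquad
\frac{N^2}{\eps K}\,\expec\big[k(X)^2\varphi(X)\big]\to\frac{4}{d+4}\,\varphi(0).
\]
\end{lem}

\begin{proof}
Put $r=K^{1/2}$ and let $J$ be the volume Jacobian of $\psi$, which is continuous with $J(0)=1$. Substitute $y=\psi(rv)$. As $\lVert\psi(rv)\rVert\ge r\lVert v\rVert$, only $\lVert v\rVert\le1$ contributes, so for $q=1,2$ and small $r$,
\[
\frac{\vol(\MC)}{r^{d+2q}}\,\expec\big[k(X)^q\varphi(X)\big]
=\int_{\lVert v\rVert\le1}\left(1-\frac{\lVert\psi(rv)\rVert^2}{r^2}\right)_+^q\varphi(\psi(rv))\,J(rv)\,\diff v .
\]
Since $\lVert\psi(rv)\rVert/r\to\lVert v\rVert$, bounded convergence gives the limit $A_q\,\varphi(0)$, where $A_q=\lvert S^{d-1}\rvert\int_0^1(1-t^2)^qt^{d-1}\diff t$. Finally,
\[
A_1=\frac{2\lvert S^{d-1}\rvert}{d(d+2)},
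\qquad
A_2=\frac{4A_1}{d+4},
\qquad
\frac{N^2}{\eps}=\frac{\vol(\MC)}{A_1r^{d+2}},
\]
the last equality being a rewriting of \eqref{eq:K}.
\end{proof}

The following is Theorem~1 of \citet{MZ}, with the corrected constant.

\begin{thm}
\label{thm:main}
Let $g\in C^2(\reals^p)$, and let $\eps=\eps_N$ satisfy $K_{\eps,N}\to0$ and $N/\eps\to0$ as $N\to\infty$. Then
\[
-2K_{\eps,N}^{-1}\,\Delta^{OT}g(X_0)\xrightarrow{L^2}\frac{\Delta g(x_0)}{d+4}
=\frac{1}{d+4}\left(d\,L_0\,\mathfrak{N}(x_0)+\tr\left[Q_0\begin{pmatrix} I_{d\times d}&0\\0&0\end{pmatrix}\right]\right).
\]
\end{thm}

\begin{proof}
Let $Z$ be given by Lemma~\ref{lem:field}. The left-hand side is
\[
T_N:=\frac{2(N+1)}{\eps K}\sum_{j=1}^N k(X_j)\,\langle Z(X_j),X_j\rangle .
\]

\noindent\underline{\textit{Step~1: Expectation.}}
The function $k^2$ is $C^1$, with $\nabla(k^2)(y)=-4k(y)P_yy$. Because $Z$ is tangent,
\[
\dv(k^2Z)(y)=k(y)^2\dv Z(y)-4k(y)\,\langle Z(y),y\rangle .
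\]
For small $K$, the field $k^2Z$ is $C^1$ with compact support in $U$, so its divergence integrates to zero. Therefore, by Lemmas~\ref{lem:mass} and~\ref{lem:field},
\[
\expec T_N=\frac{N(N+1)}{2\eps K}\,\expec\big[k(X)^2\dv Z(X)\big]
\longrightarrow\frac{2\dv Z(0)}{d+4}=\frac{\Delta g(x_0)}{d+4}.
\]

\noindent\underline{\textit{Step~2: Variance.}}
Where $k(y)\neq0$, we have $\langle Z(y),y\rangle^2\le K\lVert Z(y)\rVert^2$. By independence and Lemma~\ref{lem:mass},
\[
\var T_N\le\frac{4N(N+1)^2}{\eps^2K}\,\expec\big[k(X)^2\lVert Z(X)\rVert^2\big]=\Oh\left(\frac{N}{\eps}\right)\longrightarrow0 .
\]
The two steps give convergence in $L^2$, and \eqref{eq:ambient} gives the second form of the limit.
\end{proof}

\begin{rmk}[Porous medium equation]
Step~1 rests on the relation $\nabla(k^2)+4kP_yy=0$. In flat space, this is the equation for the profile of the Barenblatt solution of $\partial_tu=\Delta(u^2)$, up to scaling \citep{Vaz}. The resemblance between the QOT plan and that solution, observed by \citet[Section~2]{MZ}, thus enters the proof directly.
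\end{rmk}

\subsection{Other normalisations}
\label{sec:norm}

The weights \eqref{eq:W} sum to one only asymptotically. One may instead divide them by their sum, as is done for the exact plan in \citet[Equation~(5)]{MZ}. This does not change the result.

\begin{cor}
\label{cor:row}
Theorem~\ref{thm:main} also holds with $W^\eps_{0,j}$ replaced by $W^\eps_{0,j}/S_N$, where $S_N:=\sum_{j=0}^NW^\eps_{0,j}>0$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:mass},
\[
\expec S_N=\frac{(N+1)K}{\eps}+\frac{N(N+1)}{\eps}\,\expec[k(X)]\to1,
\qquad
\var S_N\le\frac{N(N+1)^2}{\eps^2}\,\expec[k(X)^2]=\Oh\left(\frac{NK}{\eps}\right).
\]
The new statistic $\overline T_N=T_N/S_N$ is $2/K$ times an average of increments of $g$ over distances at most $K^{1/2}$. Hence $\overline T_N^{\,2}\le C/K$ for a deterministic constant $C$. As $\overline T_N\,\expec S_N-T_N=\overline T_N(\expec S_N-S_N)$,
\[
\expec\big[(\overline T_N\,\expec S_N-T_N)^2\big]\le\frac{C}{K}\var S_N=\Oh\left(\frac N\eps\right),
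\]
so $\overline T_N$ and $T_N$ have the same $L^2$-limit.
\end{proof}

\begin{rmk}[Other constants]
\label{rmk:const}
The cost carries a factor $1/2$ in the introduction of \citet{MZ}, but not in their calibration of $C_d$. Theorem~\ref{thm:main} covers all such conventions. Replace $C_d$ by $aC_d$ and $c$ by $bc$, with $a,b>0$, and put $\lambda=(a/b)^{(d+2)/2}$. Since $K_{\lambda\eps,N}=(a/b)K_{\eps,N}$, the new statistic is exactly $\lambda$ times the old one with parameter $\lambda\eps$. The limit is thus multiplied by $\lambda$ in Theorem~\ref{thm:main}, and likewise by $1/b$ in Corollary~\ref{cor:row}. In particular, the printed limit $\frac12\Delta g(x_0)$ is obtained for $\lambda=(d+4)/2$.
\end{rmk}

\subsection{Relation to earlier convergence proofs}
\label{sec:earlier}

The weights \eqref{eq:W} come from the Epanechnikov kernel with bandwidth $r=K^{1/2}$, and limits of such kernel Laplacians are classical. See \citet{CL}, \citet{HAL} and \citet{BN} for smooth kernels, and \citet{THJ}, \citet{CGT} and \citet{GNT} for classes containing this one. Several of these works obtain rates or uniform convergence under stronger hypotheses, which we do not pursue.

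The usual proof, recently extended to symmetric divergences by \citet{Xu}, moves the integral to $T_{x_0}\MC$ through the exponential map or the orthogonal projection, and expands $g$ there. After rescaling, the linear term has size $1/r$ and must cancel by symmetry. One therefore has to show that the chart distorts both the kernel and the volume by $o(r)$, and then to compute the moments of the flat kernel and bound the Taylor remainder. In \citet{GNT}, for instance, these tasks occupy Theorems~2.1 and~3.4, Lemmas~4.1 and~4.2 and Propositions~2.2 and~2.3. \citet{MZ} use expansions of the local moments of orders one, two and four, building on \citet{WW}.

In the proof above, the term of size $1/r$ is removed by an identity before any limit is taken. The only asymptotic input is Lemma~\ref{lem:mass}, which follows from continuity, needs no rate, and serves for both the expectation and the variance.

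The tools themselves are old. The formula for $a_i$ is Hadamard's lemma. Dividing an amplitude by the gradient of a phase and integrating by parts is a standard device in the method of stationary phase \citep[Chapter~I]{GS}, and here the phase is $\lVert y-x_0\rVert^2$. Pairing a kernel with its primitive appears in the spectral analysis of \citet[Section~5]{BIK}. The closest earlier argument that we know is the point integral method of \citet{LSS}. It integrates $\Delta g$ by parts against the primitive of the kernel and recovers the graph Laplacian up to remainders, which are then estimated. Our contribution is to use the tangent field of Lemma~\ref{lem:field} in place of $\nabla g$, which leaves no remainder.

\section{Uniform points on the sphere}
\label{sec:sphere}

We close with an exact computation that checks the constant independently of the proof. Let $\MC$ be the unit sphere in $\reals^3$, so that $d=2$ and \eqref{eq:K} reads $K^2=8\eps/N^2$. Take $g(y)=\lVert y-x_0\rVert^2$. Then $L_0=0$, $Q_0=2I$ and $\Delta g(x_0)=4$. By Archimedes' theorem, $\lVert X-x_0\rVert^2$ is uniform on $[0,4]$. For $K\le4$, it follows that
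\[
\expec\big[-2K^{-1}\Delta^{OT}g(X_0)\big]
=\frac{2N(N+1)}{\eps K}\cdot\frac14\int_0^K(K-s)\,s\,\diff s
=\frac23\cdot\frac{N+1}{N}.
\]
The limit $2/3$ agrees with Theorem~\ref{thm:main}, whereas the printed formula gives $2$. Halving the cost does not remove the discrepancy: by Remark~\ref{rmk:const} the limit becomes $8/3$, or $4/3$ with normalised rows.

The discrepancy comes from Lemma~1 of \citet{MZ} and the accompanying first moment formula, where the weight $K-\lVert y-x_0\rVert^2$ is replaced by its value $K$ at the centre. The weight varies by the whole of $K$ over its support, and the replacement multiplies both leading terms by $(d+4)/2$. The form of the limiting operator and the admissible range of $\eps$ are unaffected.

\end{document}
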